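# The exact rate of the smallest ball containing half of the block means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centre of the smallest ball containing half of $K$ block means is a robust estimator of the mean in a Hilbert space. We determine its mean squared error on Gaussian data, up to absolute constants, for every covariance operator, every $K$ and up to $K/4$ adversarial outliers. Its classical cube-root rate survives in infinite dimension exactly when the covariance eigenvalues satisfy $\sum_j(\lambda_j/j)^{1/3}<\infty$. For isotropic data there are three regimes, separated by the dimensions $K^{2/3}$ and $K^2$. Restricting the search to the block means preserves the rate if and only if the covariance has rank at most three.

**Keywords:** Robust mean estimation, median-of-means, least median of squares, cube-root asymptotics.

## 1. Introduction

Let $H$ be a separable Hilbert space, and let $X\in H$ have mean $\mu$ and covariance operator $\Sigma\ne0$. Split $N$ observations into $K$ blocks of size $N/K$, with means $\bar X_1,\dots,\bar X_K$. Depersin and Lecué (n.d.) study the estimators

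$$\hat\mu^{(0)}_K\in\operatorname*{argmin}_{a\in H}\ \mathrm{Med}_k\|a-\bar X_k\|,\qquad \hat\mu^{(1)}_K\in\operatorname*{argmin}_{a\in\{\bar X_1,\dots,\bar X_K\}}\mathrm{Med}_k\|a-\bar X_k\|.$$

They bound both squared errors by a multiple of $K\,\mathrm{Tr}(\Sigma)/N$ and conclude that the finite search space has no statistical cost. This compares two upper bounds. We ask what the error of $\hat\mu_K^{(0)}$ really is, and hence what the finite search space loses.

Three lines of earlier work are relevant.

- *Minimizing the median distance.* The idea goes back to Nemirovsky and Yudin (1983). Hsu and Sabato (2016) found the tight deterministic approximation factors, 2 for the full search and 3 for the finite one. Both lead to the rate above, which is also that of Minsker (2015).
- *Sub-Gaussian estimators.* Other procedures reach the optimal squared error $(\mathrm{Tr}(\Sigma)+K\|\Sigma\|_{op})/N$ with probability $1-e^{-cK}$ (Lugosi and Mendelson, 2019; Hopkins, 2020). Minsker and Strawn (2023) improve the analysis of the geometric median for large classes of distributions. These results do not cover $\hat\mu_K^{(0)}$.
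- *Cube-root asymptotics.* For $K=N$, $\hat\mu_K^{(0)}$ is the least median of squares location estimator (Rousseeuw, 1984), the spherical version of the minimum volume ellipsoid. In fixed dimension such estimators converge at rate $N^{-1/3}$ (Kim and Pollard, 1990; Davies, 1992). For another cube-root estimator, the maximum score estimator, Mukherjee et al. (2021) obtain $(d/N)^{1/3}$ up to a logarithm in growing dimension $d$. We know of no sharp rate for the smallest half ball in growing or infinite dimension.

We work in the following model. Section 6 shows that it also governs the large-sample error for every distribution with a second moment.

**Assumption 1** *The vectors $X_1^*,\dots,X_N^*$ are i.i.d. $\mathcal N(\mu,\Sigma)$. An adversary who knows the distribution, the sample and the blocks replaces at most $m\le K/4$ of them.*

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$ and let $s=(\sum_j\lambda_j^2)^{1/2}$. Let $J$ be the number of indices $j$ with $K\lambda_j\ge js$, and put

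$$G_K=(Ks^2)^{1/3}\sum_{j\le J}\Big(\frac{\lambda_j}{j}\Big)^{1/3}+\Big(Ks\sum_{j>J}\lambda_j\Big)^{1/2}.\tag{1}$$

Our main result, the combination of Theorems 1 and 2, is

$$\boxed{\ \sup_{\text{adversaries}}\mathbb E\|\hat\mu_K^{(0)}-\mu\|^2\ \asymp\ \frac{\mathrm{Tr}(\Sigma)+G_K+ms}{N}\ }\tag{2}$$

with absolute constants and no condition on $\Sigma$ or $K$. For $\Sigma=I_d$ and $m=0$ it reads as follows.

| Dimension | $d\le K^{2/3}$ | $K^{2/3}\le d\le K^2$ | $d\ge K^2$ |
|---|---|---|---|
| Mean squared error | $dK^{1/3}/N$ | $d^{3/4}K^{1/2}/N$ | $d/N$ |

The earlier bound is $dK/N$ in all three columns. In the last one, $\hat\mu_K^{(0)}$ has the rate of the empirical mean, and it keeps this rate with $K/4$ outliers. Our results concern accuracy only, and give no fast algorithm for $\hat\mu_K^{(0)}$.

We first study the objective function near $\mu$, then prove the two halves of (2). We next derive the cube-root criterion and the cost of the finite search space. We end with heavy-tailed data.

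**Notations:** Med is the $h$-th smallest of $K$ numbers, where $h=\lceil K/2\rceil$. Thus $\hat\mu_K^{(0)}$ is the centre of the smallest enclosing ball of some $h$ block means. Ties are broken lexicographically in the indices. The letters $c,C$ denote positive absolute constants that may change, and $x\asymp y$ means $cy\le x\le Cy$. We write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$, $e_j$ for the eigenvectors of $\Sigma$, and $\Pi$ for the projection onto the span of $e_1,\dots,e_J$.

## 2. The median distance near the mean

All bounds are homogeneous, so in the proofs of Sections 2–5 we take $s=1$. Write $\tau=\mathrm{Tr}(\Sigma)\ge1$ and $G=G_K=G'+G''$, where $G'$ and $G''$ are the two terms of (1). The rescaled uncorrupted block means $Y_k=\sqrt{N/K}(\bar X^*_k-\mu)$ are independent copies of $Y\sim\mathcal N(0,\Sigma)$. If $\hat a$ is $\hat\mu_K^{(0)}$ rescaled in the same way, then $N\|\hat\mu_K^{(0)}-\mu\|^2=K\|\hat a\|^2$.

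We will use

$$\tfrac12\min(K^{1/3}\tau,\sqrt{K\tau})\le G\le3\sqrt{K\tau},\qquad K^{1/3}\le 2G,\qquad K\lambda_{J+1}\le J+1\le3G.\tag{3}$$

For the first lower bound, $\lambda_j\le j^{-1/2}$ gives $(\lambda_j/j)^{1/3}\ge\lambda_j$, and one of the two index ranges carries half of the trace. The upper bound follows from Hölder's inequality and $J^2\le KJ\lambda_J\le K\tau$. The rest follows from $\tau\ge1$ and $G'\ge J$.

For $l\ge0$ with $2^l\le J$, let $g_l=(K4^l\lambda_{2^l})^{1/3}$. By the definition of $J$ and monotonicity of the eigenvalues,

$$g_l\ge2^l,\qquad G'\le\sum_lg_l\le2G'.\tag{4}$$

Besides symmetrization, contraction and Chevet's inequality (Ledoux and Talagrand, 1991), we use the following facts.

- Gaussian measures are log-concave (Borell, 1974).
- The centred Gaussian measure of a ball decreases when its centre moves outwards along a ray. For a centred ball, it also decreases when the covariance increases (Anderson, 1955).
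- Talagrand's inequality holds in the following form (Klein and Rio, 2005). Let $\Xi=\sup_f\sum_{k\le n}(f(Y_k)-\mathbb Ef)$ over a countable class with $|f|\le2$ and $n\mathbb Ef^2\le\sigma^2$. Then

$$\mathrm{Var}\,\Xi\le C(\sigma^2+\mathbb E\Xi),\qquad \mathbb P\big(|\Xi-\mathbb E\Xi|>\tfrac12\mathbb E\Xi+C(\sigma\sqrt t+t)\big)\le2e^{-t}.\tag{5}$$

All suprema to which we apply (5) reduce to countable ones.

Let $q$ be the median of $Q=\|Y\|^2$, and define

$$p(a,u)=\mathbb P(\|Y-a\|^2\le u),\qquad Z(a)=Q-2\langle a,Y\rangle,\qquad f_{a,u}(Y)=\mathbf 1\{Z(a)\le u\}.$$

A subscript $k$ on $Q$, $Z$ or another function of $Y$ means evaluation at $Y_k$.

**Lemma 1** *There is an absolute $\epsilon_0\in(0,1/16]$ such that the following hold whenever $\|a\|,\|a'\|,|u-q|,|u'-q|\le\epsilon_0$, $v\in H$ and $x,\delta>0$.*

*(i) $p(a,u)\in[1/4,3/4]$, $\ |p(a,u')-p(a,u)|\asymp|u'-u|$, and $p(0,u)-p(a,u)\asymp\|a\|^2$.*

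*(ii) Let $\mathcal E=\{|Z(a)-u|\le x\}$ and let $P$ be an orthogonal projection with $\mathbb E\|PY\|^2>0$. Then*
$$\mathbb P(\mathcal E)\le Cx,\qquad\mathbb E[\langle v,Y\rangle^2\mathbf 1_{\mathcal E}]\le Cx\|v\|_\Sigma^2,\qquad\mathbb P\big(\mathcal E,\ \|PY\|^2\le\delta\,\mathbb E\|PY\|^2\big)\le C\sqrt\delta\,x.$$

*(iii) With $D=\max(x,|Z(a)-u|)$,*
$$\mathbb E[\langle v,Y\rangle^2/D^2]\le C\|v\|_\Sigma^2/x,\qquad \mathbb P(|Z(a)-u|\le|\langle v,Y\rangle|)\le C\|v\|_\Sigma.$$

*(iv) $\mathbb E|f_{a,u}-f_{a',u}|\asymp\|a-a'\|_\Sigma$ and $\mathbb E|f_{a,u}-f_{a,u'}|\le C|u-u'|$.*

**Proof.** The characteristic function of $Q$ has modulus $\prod_j(1+4\lambda_j^2t^2)^{-1/4}\le|t|^{-1/2}$. For an interval $I$, Esseen's (1966) inequality gives
$$\mathbb P(Q\in I)\le C|I|\int_{|t|\le1/|I|}|\mathbb Ee^{itQ}|\,dt\le C\sqrt{|I|}.$$
Fix an absolute $\gamma\le1$ with $\mathbb P(|Q-q|\le4\gamma)\le1/8$, and put $\epsilon_0=\gamma/16$.

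Let $Y'$ be centred Gaussian with covariance at most $\Sigma$, let $\|b\|\le\gamma/8$, and set $\Psi(y)=\mathbb P(\|Y'-b\|^2\le y)$. The difference $\|Y'-b\|^2-\|Y'\|^2$ has second moment at most $5\|b\|^2$. It therefore exceeds $\gamma$ in modulus with probability at most $1/8$. With Anderson's inequality this gives $\Psi(q-3\gamma)\ge1/4$. Since $\log\Psi$ is concave, $\Psi$ is $C$-Lipschitz on $[q-2\gamma,\infty)$. Hence

$$\mathbb P\big(\big|\|Y'-b\|^2-y\big|\le x\big)\le Cx\qquad(y\ge q-\gamma,\ x>0),\tag{6}$$

the case $x\ge\gamma$ being trivial. When $Y'=Y$ we also have $\Psi(q+2\gamma)\le3/4$, and $\Psi(q+20)\ge0.86$ by Chebyshev's inequality. Concavity of $\log\Psi$ then gives $\Psi'\ge c$ almost everywhere on $[q-2\gamma,q+2\gamma]$.

(i) Only the last claim remains. A noncentral chi-square variable is a Poisson mixture of central ones. Applying this to each coordinate, $\|Y-a\|^2$ has the law of $Q+W$, where $W\ge0$ is independent of $Q$, $\mathbb EW=\|a\|^2$ and $\mathrm{Var}\,W=4\|a\|_\Sigma^2$. So $p(0,u)-p(a,u)=\mathbb P(u-W<Q\le u)$ lies between $c\,\mathbb E\min(W,\gamma)$ and $C\,\mathbb EW$. By Cauchy–Schwarz,
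$$\mathbb E\min(W,\gamma)\ge\mathbb E\frac{\gamma W}{\gamma+W}\ge\frac{\gamma(\mathbb EW)^2}{\mathbb E[W(\gamma+W)]}\ge c\|a\|^2.$$

(ii) The first bound is (6). For the second, scale $v$ so that $\|v\|_\Sigma=\epsilon_0$ and use $y^2\le e^y+e^{-y}$. Tilting by $e^{\pm\langle v,Y\rangle}$ translates $Y$ by $\pm\Sigma v$, whose norm is at most $\epsilon_0$, so (6) applies.

For the third, bound the indicator of the condition on $PY$ by $\exp(1-\|PY\|^2/(\delta\mathbb E\|PY\|^2))$. This weight has mean at most $e(1+2/\delta)^{-1/2}$. The tilted law is centred Gaussian with covariance at most $\Sigma$, so (6) applies again.

(iii) For the first bound, use (ii) and $D^{-2}\le\sum_{i\ge0}4^{1-i}x^{-2}\mathbf 1\{|Z(a)-u|\le2^ix\}$. The event in the second bound is contained in $\mathcal E\cup\{\langle v,Y\rangle^2\ge D^2\}$. Its probability is thus at most $C(x+\|v\|_\Sigma^2/x)$, which we optimize in $x$.

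(iv) The upper bounds follow from (ii) and (iii). Put $v=a-a'$ and $b=(a+a')/2$. Then $f_{a,u}\ne f_{a',u}$ whenever $|Z(b)-u|\le x<|\langle v,Y\rangle|$. Take $x=\sqrt\delta\|v\|_\Sigma$ with $\delta\le1$. By the bound $\Psi'\ge c$, and (ii) for the projection onto $v$, this event has probability at least $(c-C\sqrt\delta)x$. Choose $\delta$ small. ■

We now control the sampling fluctuations. Let $\nu(a,u)=\sum_{k\le K}(f_{a,u}(Y_k)-\mathbb Ef_{a,u})$. For $1\le z\le\epsilon_0^2K$, put $\rho=\sqrt{z/K}$ and
$$\Delta(z)=\sup\{|\nu(a,u)-\nu(0,q)|:\ \|a\|\le\rho,\ |u-q|<\rho\}.$$
To avoid logarithmic losses we chain at a resolution that depends on the point, as in generic chaining (Talagrand, 2014).

**Lemma 2** *We have $\mathbb E\Delta(z)\le C(z^{1/8}G^{7/8}+z^{1/2}G^{1/2})$. Moreover, for each $\eta\in(0,1)$ there is $A=A(\eta)$ such that $\mathbb P(\Delta(z)>\eta z)\le2e^{-t}$ whenever $t\ge1$ and $z\ge A(G+K^{1/3}t^{2/3})$.*

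**Proof.** The second claim follows from the first and (5), because $\sigma^2\le C\sqrt{Kz}$ by Lemma 1(iv), and $t\le K$. Set $n=z^{1/4}G^{3/4}+z^{1/2}G^{1/2}\ge1$. It suffices to prove $\mathbb E\Delta(z)\le C(n+\sqrt{nG})$.

*The first $J$ coordinates.* Let $\Theta$ consist of the pairs $\theta=(a,u)$ in the supremum with $a=\Pi a$. Equip it with the metric $d(\theta,\theta')=K(\|a-a'\|_\Sigma+|u-u'|)$. Let $a_i$ be the component of $a$ on the coordinates $2^i\le j<2^{i+1}$. Put $x_i=K\|a_i\|_\Sigma$, and add $K|u-q|$ to $x_0$. Hölder's inequality, (3) and (4) give
$$\sum_i\sqrt{2^ix_i}\le(Kz)^{1/4}+\sum_ig_i^{3/4}(K\|a_i\|^2)^{1/4}\le Cn=:S.$$
Define $y_l(\theta)=4^{-l}S^2+\sum_ix_i\min(1,4^{i-l})$. This sequence decreases in $l$ and satisfies $4^{-l}S^2\le y_l\le2S^2$. Also,

$$\sum_{l\ge0}\sqrt{2^ly_l}\le CS+\sum_i\sqrt{2^ix_i}\sum_l2^{-|l-i|/2}\le Cn.\tag{7}$$

Fix $l\ge1$ and split $\Theta$ into at most $2l+2$ classes of the form $y/2<y_l\le y$. Within a class, $\sum_{i>l}x_i\le y$, and $x_i\le4^{l-i}y$ for $i\le l$. For each $i\le l$, cover the $i$-th group of coordinates by at most $(3\cdot8^{l-i})^{2^{i+1}}$ balls of radius $2^{i-l}y$. This splits the class into at most $e^{C2^l}$ cells of diameter at most $6y$.

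Choosing a point in each cell gives a map $\pi_l:\Theta\to\Theta$ with at most $e^{C2^l}$ values and $d(\theta,\pi_l\theta)\le12y_l(\theta)$. The same properties hold for $\pi_0\equiv(0,q)$.

Choose $L$ with $n\le2^L<2n$, and let $t\ge1$. By Lemma 1(iv), Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,
$$|\nu(\pi_l\theta)-\nu(\pi_{l-1}\theta)|\le Ct\big(\sqrt{2^ly_{l-1}(\theta)}+2^l\big)\qquad(\theta\in\Theta,\ 1\le l\le L).$$
Hence $\mathbb E\sup_\theta|\nu(\pi_L\theta)-\nu(0,q)|\le Cn$ by (7). The bound (7) also gives $y_L\le Cn$. So $d(\theta,\pi_L\theta)\le Kx$ for all $\theta$, for some $x\asymp n/K$.

*The remainder.* Given any $(a,u)$ in the supremum, let $(b,u')=\pi_L(\Pi a,u)$. Then $|u-u'|\le x$, and $v=a-b$ belongs to
$$V=\{v:\ \|\Pi v\|_\Sigma\le x,\ \|(I-\Pi)v\|\le\rho\}.$$
If $f_{a,u}\ne f_{b,u'}$, then $|Z(b)-u'|\le x+2|\langle v,Y\rangle|$. With $D=\max(x,|Z(b)-u'|)$ it follows that
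$$|f_{a,u}-f_{b,u'}|\le\psi_v:=\mathbf 1\{D\le2x\}+\min\big(1,16\langle v,Y\rangle^2/D^2\big).$$

Fix $(b,u')$. By Lemma 1, (3) and $zG\le n^2$, every $v\in V$ satisfies
$$K\,\mathbb E\psi_v\le CK(x+\rho^2\lambda_{J+1}/x)\le C(n+zG/n)\le Cn.$$
Let $\zeta=\sum_k\varepsilon_kY_k/D_k$ with independent random signs $\varepsilon_k$. Lemma 1(iii) gives $\mathbb E\langle\zeta,e_j\rangle^2\le CK\lambda_j/x$. Symmetrization, contraction and Cauchy–Schwarz yield
$$\begin{aligned}\mathbb E\sup_{v\in V}\sum_k\psi_v(Y_k)&\le Cn+C\,\mathbb E\sup_{v\in V}\langle v,\zeta\rangle\\&\le Cn+C\sqrt{KxJ}+C\rho\Big(\frac Kx\sum_{j>J}\lambda_j\Big)^{1/2}\le C(n+\sqrt{nG}).\end{aligned}$$
There are at most $e^{Cn}$ pairs $(b,u')$. By (5) with $\sigma^2\le Cn$, the same bound holds for the expected maximum over these pairs. Finally, $|\nu(a,u)-\nu(b,u')|\le\sum_k\psi_v(Y_k)+K\mathbb E\psi_v$. ■

Let $F_i(a)$ be the $i$-th smallest of the numbers $\|Y_k-a\|^2$, and let $w=F_h(0)$. By Lemma 1(i) and Hoeffding's inequality,

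$$\mathbb P(|w-q|>\rho/4)\le2e^{-cz}.\tag{8}$$

**Lemma 3** *There is an absolute $\epsilon_1\in(0,\epsilon_0]$ for which the following holds almost surely. Suppose that $1\le z\le\epsilon_1^2K$, $|w-q|\le\rho/4$ and $|i-h|+\Delta(z)\le\epsilon_1\sqrt{Kz}$. Then for each $a$ with $\|a\|\le\rho$ there are $\alpha,\beta\in[c,C]$ such that*
$$\big|K(F_i(a)-w)-\alpha(i-h)-\beta K\|a\|^2\big|\le C\Delta(z).$$

**Proof.** For $|x|\le\rho/4$, the number of $k$ with $\|Y_k-a\|^2\le w+x$ is
$$n(x)=Kp(a,w+x)+\nu(a,w+x-\|a\|^2).$$
The $Q_k$ are almost surely distinct, so $h=Kp(0,w)+\nu(0,w)$. Thus $|n(x)-h-\phi(x)|\le2\Delta(z)$, where $\phi(x)=K(p(a,w+x)-p(0,w))$.

By Lemma 1(i), $\phi$ is continuous and $\phi(x)=K(\alpha'x-\beta'\|a\|^2)$ for some $\alpha',\beta'\in[c,C]$. For small $\epsilon_1$ this gives $n(-\rho/4)<i\le n(\rho/4)$. So $x^*=F_i(a)-w$ lies in $(-\rho/4,\rho/4]$. Since $n(x)<i\le n(x^*)$ for $x<x^*$, we obtain $|\phi(x^*)-(i-h)|\le2\Delta(z)$. Solve for $x^*$. ■

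## 3. Upper bounds for $\hat\mu_K^{(0)}$ and $\hat\mu_K^{(1)}$

**Theorem 1** *Under Assumption 1, let $t\ge1$ and $R=\mathrm{Tr}(\Sigma)+G_K+s(m+K^{1/3}t^{2/3}+t)$. With probability at least $1-Ce^{-t}$,*
$$\|\hat\mu_K^{(0)}-\mu\|^2\le\frac{CR}N\qquad\text{and}\qquad\|\hat\mu_K^{(1)}-\mu\|^2\le\frac{CR}N+C\min_k\|\bar X_k-\mu\|^2.$$

**Proof.** We show that, with this probability, for all $a\in H$ and $|i-h|\le m$,

$$cK\|a\|^2-CR\le K(F_i(a)-w)\le CK\|a\|^2+CR.\tag{9}$$

The median squared distance from $a$ to the corrupted points lies between $F_{h-m}(a)$ and $F_{h+m}(a)$. So if $a$ has an objective value no larger than that of $b$, then (9) gives $K\|a\|^2\le C(R+K\|b\|^2)$. Taking for $b$ the origin, or the rescaled block mean closest to it, proves the theorem.

*Far from the origin.* We have $\mathbb Ee^{|Q-\tau|/4}\le C$. Together with Chevet's inequality and Gaussian concentration, this shows that with probability at least $1-2e^{-t}$,
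$$\sum_k|Q_k-\tau|\le C(K+t),\qquad\sup_{\|v\|=1}\sum_k\langle v,Y_k\rangle^2\le C(K+\tau+t).$$
Both $i$ and $K-i+1$ are at least $K/4$, so $|F_i(a)-\tau-\|a\|^2|\le\frac4K\sum_k|Z_k(a)-\tau|$. Therefore
$$|F_i(a)-w-\|a\|^2|\le\|a\|^2/2+C_1(1+R/K)$$
for an absolute $C_1$. This proves (9) if $R\ge\epsilon K$, where $\epsilon$ is a small absolute constant chosen last.

Assume now $R<\epsilon K$. The same display proves (9) for $\|a\|^2\ge8C_1$, and its upper half for $\|a\|\ge\epsilon_1/2$.

*Intermediate distances.* By Lemma 1(i) and Anderson's inequality, there is an absolute $\omega>0$ with $p(a,q+3\omega)\le1/2-2\omega$ whenever $\|a\|\ge\epsilon_1/2$. Let $\chi$ equal 1 below $q+2\omega$, equal 0 above $q+3\omega$, and be linear in between. By symmetrization, contraction and the bounded differences inequality, with probability at least $1-e^{-t}$,
$$\sup_{\|a\|^2\le8C_1}\Big|\frac1K\sum_k\chi(\|Y_k-a\|^2)-\mathbb E\chi(\|Y-a\|^2)\Big|\le C\sqrt{\frac{\tau+t}K}<\omega.$$
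As $m\le\omega K$, this gives $F_i(a)>q+2\omega$ for $\epsilon_1/2\le\|a\|\le\sqrt{8C_1}$. Also $w\le q+\omega$ with probability at least $1-e^{-cK}\ge1-e^{-t}$. The lower half of (9) follows in this range.

*Near the origin.* Fix a small $\eta$, then a large $A\ge\max(A(\eta),1/\eta)$. Consider the values $z_j=2^jAR$, $j\ge0$, that are at most $\epsilon_1^2K$. For small $\epsilon$ they include $z_0$.

Apply Lemma 2 to $z_j$ with $t+j$ in place of $t$, and apply (8) to $z_0$. With probability at least $1-Ce^{-t}$, we have $m+\Delta(z_j)\le2\eta z_j$ for every $j$, and the hypotheses of Lemma 3 hold at each $z_j$.

Given $\|a\|\le\epsilon_1/2$, take the first $j$ with $K\|a\|^2\le z_j$. Then
$$|K(F_i(a)-w)-\beta K\|a\|^2|\le C\eta z_j\le C\eta(AR+2K\|a\|^2),$$
which gives (9) for small $\eta$. ■

Integrating in $t$ and using (3) gives the upper half of (2). Taking $t\asymp K$ gives, with probability at least $1-e^{-K}$,
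$$\|\hat\mu_K^{(0)}-\mu\|\le C\Big(\sqrt{\frac{\mathrm{Tr}(\Sigma)}N}+\sqrt{\frac{sK}N}\Big).$$
This is the sub-Gaussian rate with the Hilbert–Schmidt norm in place of the operator norm. The next section shows that, with $m\asymp K$ outliers, this replacement is unavoidable for $\hat\mu_K^{(0)}$.

## 4. A matching lower bound for $\hat\mu_K^{(0)}$

The term $G_K$ comes from overfitting: by moving its centre, a ball can capture about $G$ additional points. To prove this we need a one-sided Sudakov minoration. It is a variant of Talagrand's minoration for Bernoulli processes (Ledoux and Talagrand, 1991). See Chu and Raginsky (2025) for related uses of soft maxima in the Gaussian case.

**Lemma 4** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centred vectors in $[-1,1]^r$, $r\ge2$, with $n\mathbb E(\xi_1(i)-\xi_1(j))^2\ge M>0$ for $i\ne j$. Then*
$$\mathbb E\max_i\sum_k\xi_k(i)\ge c\min(M,\sqrt{M\log r}).$$

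**Proof.** Let $S_k=\xi_1+\dots+\xi_k$ and $\beta=\min(1,\sqrt{(\log r)/M})$. Put $\phi(x)=\beta^{-1}\log(r^{-1}\sum_ie^{\beta x_i})$, which lies between the average and the maximum of the $x_i$. Its gradient $\pi(x)$ is a probability vector. Along the segment from $x$ to $x+\xi_1$, the entries of $\pi$ change by a factor at most $e^2$. Taylor's formula gives
$$\mathbb E\phi(x+\xi_1)-\phi(x)\ge c\beta\sum_{i,j}\pi_i(x)\pi_j(x)\mathbb E(\xi_1(i)-\xi_1(j))^2\ge\frac{c\beta M}n\big(1-\max_i\pi_i(x)\big).$$
If $\mathbb P(\max_i\pi_i(S_k)\ge3/4)\le1/2$ for all $k<n$, summing gives $\mathbb E\max_iS_n(i)\ge c\beta M$.

Otherwise, for some $k$, the maximum of $S_k$ exceeds its average by at least $\beta^{-1}\log(3r/4)$ with probability at least $1/2$. The average is centred, so $\mathbb E\max_iS_n(i)\ge\mathbb E\max_iS_k(i)\ge c\beta^{-1}\log r$. Either bound suffices. ■

Let $K_1=\lfloor K/2\rfloor$ and $n(a,u)=|\{k\le K_1:\|Y_k-a\|^2\le u\}|$.

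**Lemma 5** *For each $A\ge1$ there are $c_A,C_A>0$ with the following property. If $C_A\le G\le K/C_A$, there is $z\in[c_AG,G]$ such that, for each $u$ with $|u-q|\le\epsilon_0/2$, with probability at least $c_A$ some $a=a(Y_1,\dots,Y_{K_1})$ satisfies*
$$K\|a\|^2\le z\qquad\text{and}\qquad n(a,u)\ge n(0,u)+Az.$$

**Proof.** For large $C_A$, all parameters below are in the range of Lemma 1. Put $u'=u-z/K$ and
$$\Phi(a)=\sum_{k\le K_1}(f_{a,u'}-f_{0,u'})(Y_k).$$
If $K\|a\|^2\le z$, then $n(a,u)\ge n(0,u')+\Phi(a)$. By Lemma 1(i) and Chernoff's bound, $n(0,u)-n(0,u')\le Cz$ except with probability $e^{-z}$, which is negligible for large $C_A$. It is therefore enough, for each small $\eta>0$, to obtain $\Phi(a)\ge(c/\eta-C)z$ with probability at least $c_\eta>0$, where $z\in[c_\eta G,G]$.

*Case 1: $G'\ge G/2$.* We collect a gain from each of many well separated scales. Let $L=L(\eta)$ be a large integer. By (4), the levels $l$ in some residue class $\Lambda$ modulo $L$ satisfy $\sum_{l\in\Lambda}g_l\ge G/(2L)$. Put $z=\eta^2\sum_{l\in\Lambda}g_l$ and $M_l=\eta2^{-l}g_l^2$.

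Let $I_l=\{j:2^{l-1}<j\le2^l\}$. The Varshamov–Gilbert bound gives at least $\max(2,e^{c2^l})$ sign vectors $\sigma\in\{\pm1\}^{I_l}$ at mutual Hamming distance at least $|I_l|/8$. Let $V_l$ consist of the corresponding vectors
$$v=\frac{M_l}{K\sqrt{|I_l|}}\sum_{j\in I_l}\sigma_j\lambda_j^{-1/2}e_j.$$
They satisfy $K\|v\|_\Sigma=M_l$ and $K\|v\|^2\le\eta^2g_l$, and distinct ones satisfy $K\|v-v'\|_\Sigma\asymp M_l$. Every $a\in\sum_{l\in\Lambda}V_l$ thus has $K\|a\|^2\le z$.

Write $\bar\Phi=\Phi-\mathbb E\Phi$. For $b\in\sum_{i\in\Lambda,\,i<l}V_i$, put
$$\Xi_l(b)=\max_{v\in V_l}\bar\Phi(b+v)-\bar\Phi(b).$$
For $v\ne v'$, Lemma 1(iv) shows that $y=\mathbb E|f_{b+v,u'}-f_{b+v',u'}|$ is of order $M_l/K$, and it is at most $1/2$ for large $C_A$. The variance of this difference is at least $y-y^2\ge cM_l/K$. Lemma 4 and $g_l\ge2^l$ now give $\mathbb E\Xi_l(b)\ge c\eta g_l$.

At the first level of $\Lambda$, the only value of $b$ is $0$. At a later level $l$ there are at most $2^{2^{l-L}}$ values. By (5) with $\sigma^2\le CM_l$ and a union bound,
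$$\mathbb E\min_b\Xi_l(b)\ge c\eta g_l-C\big(\sqrt{M_l2^{l-L}}+2^{l-L}\big)\ge(c\eta-C2^{-L/2})g_l\ge c\eta g_l/2$$
for large $L$.

Let $\Xi$ be the maximum of $\bar\Phi$ over $\sum_{l\in\Lambda}V_l$. Choosing the components greedily shows that $\Xi\ge\sum_l\min_b\Xi_l(b)$, so $\mathbb E\Xi\ge cz/\eta$. By (5) and (3),
$$\mathrm{Var}\,\Xi\le C(\sqrt{Kz}+\mathbb E\Xi)\le C(G^2+\mathbb E\Xi)\le C_\eta(\mathbb E\Xi)^2.$$
Cantelli's inequality gives $\mathbb P(\Xi\ge\mathbb E\Xi/2)\ge c_\eta$. Finally, $\mathbb E\Phi(a)\ge-Cz$ for each fixed $a$ in the set, by Lemma 1(i).

*Case 2: $G''\ge G/2$.* We move towards the points just outside the ball, as in Hebb's rule for the perceptron. Put $T=\sum_{j>J}\lambda_j$, so that $KT\ge G^2/4$. Let $z=\eta^2G$, $x=\eta G/K$ and $U_k=(I-\Pi)Y_k$. Define
$$\mathcal S=\{k\le K_1:\ u'<Q_k\le u'+x,\ \|U_k\|^2>\delta T\},\qquad a=x\sum_{k\in\mathcal S}\frac{U_k}{\|U_k\|^2}.$$
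For a small absolute $\delta$, Lemma 1(i)–(ii) gives $\mathbb P(k\in\mathcal S)\asymp x$. The vector $a$ is a sum of $K_1$ independent symmetric terms, so
$$K\,\mathbb E\|a\|^2\le CK^2x^3/T\le C\eta^3G.$$

Let $a_{-k}$ be this sum without its $k$-th term. Call $k$ *bad* if $|Q_k-u'|\le2|\langle a_{-k},Y_k\rangle|$, and let $B$ count the bad indices. Since $a_{-k}$ is independent of $Y_k$, Lemma 1(iii) and (3) give
$$\mathbb EB\le CK\sqrt{\lambda_{J+1}\mathbb E\|a\|^2}\le C\eta^{3/2}G.$$
An index outside $\mathcal S$ that is not bad contributes $0$ to $\Phi(a)$. An index in $\mathcal S$ that is not bad contributes $1$, because $Z_k(a)=Q_k-2x-2\langle a_{-k},Y_k\rangle\le u'$. A bad index lowers its contribution by at most one. Thus $\Phi(a)\ge|\mathcal S|-B$.

Take $\eta$ small and then $C_A$ large. Markov's and Chebyshev's inequalities show that, with probability at least $1/2$, both $K\|a\|^2\le z$ and $\Phi(a)\ge c\eta G=cz/\eta$. ■

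**Theorem 2** *Under Assumption 1, there is an adversary for which, with probability at least $c$,*
$$\|\hat\mu_K^{(0)}-\mu\|^2\ge c\,\frac{\mathrm{Tr}(\Sigma)+G_K+ms}N.$$

**Proof.** We treat the three terms separately. The first two use no outliers.

*The trace.* Let $\bar Y$ be the average of the $Y_k$. By translation equivariance, $\hat a-\bar Y$ is a function of the residuals $Y_k-\bar Y$, hence independent of $\bar Y$. The Anderson and Paley–Zygmund inequalities give $\mathbb P(K\|\hat a\|^2>\tau/2)\ge\mathbb P(Q>\tau/2)\ge1/12$.

*The term $G$.* We may assume $G\ge A_0\tau$, with an absolute constant $A_0$ chosen last. By (3), $A_0\le G\le9K/A_0$. Let $\Gamma=K(w-\min_aF_h(a))\ge0$. We first show $\mathbb E\Gamma\ge cG$. Lemma 5 concerns a fixed radius, and we use the remaining $K_2=K-K_1$ points to pass to the random median radius.

Write $\mathsf B(j,y)=\mathbb P(\mathrm{Bin}(K_2,y)\ge j)$. If $1/4\le y'\le y\le3/4$ and $y-y'\le1/(8K_2)$, then

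$$\mathsf B(j-1,y')\ge\mathsf B(j,y)\qquad(j\in\mathbb Z).\tag{10}$$

Indeed, for $1\le j\le K_2$ and $x\in[y',y]$,
$$\partial_x\mathsf B(j,x)=\frac{K_2-j+1}{1-x}\,\mathbb P(\mathrm{Bin}(K_2,x)=j-1)\le4\sqrt e\,K_2\,\mathbb P(\mathrm{Bin}(K_2,y')=j-1),$$
and $4\sqrt e<8$. The other values of $j$ are trivial.

By Lemma 1(i), $0\le p(0,u)-p(a,u)\le C_2\|a\|^2$ for an absolute $C_2$. Apply Lemma 5 with $A=8C_2+3$, and put $g=\lceil z\rceil$. Condition on $Y_1,\dots,Y_{K_1}$. On the event of that lemma, $\lceil8C_2z\rceil$ applications of (10) show that the conditional probability of $\{\min F_h\le u\}$ is at least
$$\mathsf B\big(h-n(a,u),p(a,u)\big)\ge\mathsf B\big(h-n(0,u)-g,\ p(0,u)\big).$$
The conditional probability of $\{w\le u\}$ is $\mathsf B(h-n(0,u),p(0,u))$. So that of $\{\min F_h\le u<w\}$ is at least

$$\mathbb P\big(h-g\le n(0,u)+\mathrm{Bin}(K_2,p(0,u))<h\ \big|\ n(0,u)\big).\tag{11}$$

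Consider the values $u$ with $h-g-\sqrt K\le Kp(0,u)\le h$. For large $A_0$ they lie within $\epsilon_0/2$ of $q$, and they form an interval of length at least $c(g+\sqrt K)/K$. For each such $u$, with probability at least $c_A/2$, the event of Lemma 5 holds together with $|n(0,u)-K_1p(0,u)|\le C\sqrt K$.

In that case, the binomial mean is within $C\sqrt K$ of the set of $g$ consecutive values allowed in (11). By the de Moivre–Laplace theorem, (11) is at least $c\min(1,g/\sqrt K)$. Hence
$$\mathbb E\Gamma=K\int\mathbb P(\min F_h\le u<w)\,du\ge c(g+\sqrt K)\min(1,g/\sqrt K)\ge cG.$$
On the other hand, (9) with $m=0$ gives $\mathbb E\Gamma^2\le CG^2$. By the Paley–Zygmund inequality, $\mathbb P(\Gamma\ge c_3G)\ge c_3$, with an absolute $c_3>0$ that does not depend on $A_0$.

Now take $z=\eta G$. Lemma 2 gives $\mathbb E\Delta(z)\le C\eta^{1/8}G$. Choose $\eta$ small and then $A_0$ large. By Markov's inequality, (8) and Lemma 3, with probability at least $1-c_3/2$ every $a$ with $K\|a\|^2\le z$ satisfies
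$$K(w-F_h(a))\le C\Delta(z)<c_3G.$$
With probability at least $c_3/2$, no such $a$ is a minimizer, and so $K\|\hat a\|^2>\eta G$.

*The outliers.* We may assume $m\ge A_1G$ for a large absolute $A_1$. For a small absolute $\eta$, chosen before $A_1$, put $m'=\lfloor\eta^2m\rfloor$, $z=\eta m'$ and $\rho=\sqrt{z/K}$. By Lemma 2 and (8), with probability at least $1/2$ we have $\Delta(z)\le z$ and $|w-q|\le\rho/4$. Since $m'\le\eta^2K/4$, Lemma 3 then applies for $|i-h|\le m'$.

Fix a unit vector $e$ and let $r^2=F_{h-m'}(\rho e)$. For all $\|a\|\le\rho$, Lemma 3 gives
$$K(F_h(a)-r^2)\ge cm'-Cz>0.$$
By changing one observation in each block concerned, the adversary moves the $m'$ points $Y_k$ farthest from $\rho e$ to $(\rho+r)e$. The ball of centre $\rho e$ and radius $r$ now contains at least $h$ points. A ball of radius $r$ whose centre has norm less than $\rho$ misses the moved points and contains fewer than $h$ original ones. Therefore $K\|\hat a\|^2\ge z\ge cm$. ■

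## 5. The cube-root rate and the cost of the finite search space

In this section $m=0$. With $x=Ks/\mathrm{Tr}(\Sigma)\le K$, the bounds (3) give
$$\tfrac12\min(x^{1/3},x^{1/2})\le G_K/\mathrm{Tr}(\Sigma)\le3x^{1/2}.$$
So $\hat\mu_K^{(0)}$ has the rate of the empirical mean exactly when $K=O(\mathrm{Tr}(\Sigma)/s)$. The table in the introduction follows from (3) and the fact that $J=d$ when $\Sigma=I_d$ and $d\le K^{2/3}$.

In the next two corollaries $\Sigma$ is fixed, and constants may depend on it.

**Corollary 1** *Let $K=N\to\infty$. The mean squared error of $\hat\mu_N^{(0)}$ is of order $N^{-2/3}$ if and only if $\sum_j(\lambda_j/j)^{1/3}<\infty$. If $\lambda_j\asymp j^{-\beta}$, it is of order*
$$N^{-2/3}\quad(\beta>2),\qquad N^{-2/3}\log N\quad(\beta=2),\qquad N^{-\beta/(\beta+1)}\quad(1<\beta<2).$$

**Proof.** If the series diverges, then $J\to\infty$ and $G'/K^{1/3}\to\infty$. If it converges, monotonicity gives $\lambda_j=O(j^{-2})$. Hence
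$$\sum_{j>J}\lambda_j\le\sum_j\min(j/K,Cj^{-2})=O(K^{-1/3}),$$
and $G\asymp K^{1/3}$. For the examples, insert $J\asymp K^{1/(\beta+1)}$ in (1). ■

Brownian motion in $L^2[0,1]$ has $\beta=2$. For Brownian curves the root mean squared error is therefore of exact order $N^{-1/3}\sqrt{\log N}$.

**Corollary 2** *The ratio $\mathbb E\|\hat\mu_K^{(1)}-\mu\|^2/\mathbb E\|\hat\mu_K^{(0)}-\mu\|^2$ stays bounded as $K\to\infty$ if $\mathrm{rank}(\Sigma)\le3$. Otherwise it grows at least as a positive power of $K$.*

**Proof.** If the rank is at most 3, then $\mathbb P(Q\le x)\ge cx^{3/2}$ for $x\le1$. So $K\,\mathbb E\min_kQ_k\le CK^{1/3}\le CG$, and Theorems 1 and 2 apply.

If the rank is at least $d$, then $\mathbb P(Q\le x)\le Cx^{d/2}$. As $\hat\mu_K^{(1)}$ is a block mean,
$$N\,\mathbb E\|\hat\mu_K^{(1)}-\mu\|^2\ge K\,\mathbb E\min_kQ_k\ge cK^{1-2/d}.$$
For rank 4, compare $K^{1/2}$ with $G=O(K^{1/3})$. For larger rank, compare $K^{3/5}$ with $G=O(K^{1/2})$. ■

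**Remark 1** *For $\Sigma=I_d$ with $d\ge C\log K$, chi-square concentration gives $\mathbb E\min_k\|\bar X_k-\mu\|^2\asymp dK/N$. The bound of Depersin and Lecué is then sharp for $\hat\mu_K^{(1)}$. The finite search space multiplies the mean squared error by a factor of order $K^{2/3}$ when $d\le K^{2/3}$, rising to $K$ when $d\ge K^2$.*

## 6. Heavy-tailed data

We proved the finite-sample equivalence (2) for Gaussian data only. The following statements hold for general distributions.

**Theorem 3** *In Assumption 1, replace the Gaussian law by the law of any $X$ with mean $\mu$, covariance $\Sigma$ and $\mathbb E\|X\|^2<\infty$.*

*(a) Let $m=0$, fix $K\ge3$ and let $N\to\infty$. Then $\sqrt N(\hat\mu_K^{(0)}-\mu)$ converges in distribution to a vector $\xi$ with $\mathbb E\|\xi\|^2\asymp\mathrm{Tr}(\Sigma)+G_K$.*

*(b) If $\kappa^2=\mathrm{Var}\,\|X-\mu\|^2<\infty$, then with probability at least $1-2e^{-cK}$,*
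$$\|\hat\mu_K^{(0)}-\mu\|^2\le C\Big(\frac{\mathrm{Tr}(\Sigma)+sK}N+\kappa\Big(\frac KN\Big)^{3/2}\Big).$$

**Proof.** (a) By the central limit theorem in $H$, the vectors $\sqrt N(\bar X_k-\mu)$ converge jointly to the law they have for Gaussian data. The centre and radius of a smallest enclosing ball depend continuously on the points. The estimator is thus continuous at every configuration with a unique optimal ball. By (2) and the continuous mapping theorem, it remains to prove almost sure uniqueness for Gaussian points.

Suppose there are two optimal balls. Let $A\ne B$ be minimal index sets having them as smallest enclosing balls, with, say, $k\in A\setminus B$. The points are distinct and $h\ge2$, so $|A|\ge2$. Minimality gives
$$\mathrm{rad}(A)=\mathrm{rad}(B)>\mathrm{rad}(A\setminus\{k\}).$$
Condition on all points but the $k$-th. Then $\mathrm{rad}(B)$ is fixed, while $\mathrm{rad}(A)$ is a continuous convex function of a Gaussian vector. Its minimum $\mathrm{rad}(A\setminus\{k\})$ is attained in the support. Above this minimum its distribution function is positive and log-concave, hence continuous. So the displayed event has probability zero.

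(b) Take $\mu=0$ and $n=N/K$. Expanding the square gives
$$\mathrm{Var}\,\|\bar X_k^*\|^2\le\sigma^2:=2s^2/n^2+\kappa^2/n^3.$$
By the Chebyshev and Hoeffding inequalities, with probability at least $1-e^{-cK}$, all but $K/16$ blocks satisfy $|\|\bar X_k^*\|^2-\mathrm{Tr}(\Sigma)/n|\le6\sigma$.

Next we use the standard uniform median-of-means argument (Lugosi and Mendelson, 2019; Lerasle et al., 2019). Let $r=C(\sqrt{\mathrm{Tr}(\Sigma)/N}+\sqrt{\lambda_1/n})$ and $\chi(y)=\min(1,(2|y|-1)_+)$. Chebyshev's inequality, symmetrization and contraction give
$$\mathbb E\sup_{\|v\|=1}\sum_k\chi(\langle v,\bar X_k^*\rangle/r)\le\frac{4K\lambda_1}{nr^2}+\frac{8K}r\sqrt{\frac{\mathrm{Tr}(\Sigma)}N}\le\frac K{32}.$$
By bounded differences, with probability at least $1-e^{-cK}$, for every $a$ all but $K/16$ blocks satisfy $|\langle a,\bar X_k^*\rangle|\le r\|a\|$.

On both events, for every $a$, at least $5K/8$ observed block means satisfy
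$$\big|\|\bar X_k-a\|^2-\mathrm{Tr}(\Sigma)/n-\|a\|^2\big|\le6\sigma+2r\|a\|.$$
The median squared distance obeys the same bound. Comparing $a=\hat\mu_K^{(0)}$ with $a=0$ gives $\|\hat\mu_K^{(0)}\|^2\le12\sigma+2r\|\hat\mu_K^{(0)}\|$. The claim follows because $\lambda_1\le s$. ■

Suppose that $(\mathbb E\|X-\mu\|^4)^{1/4}\le A(\mathbb E\|X-\mu\|^2)^{1/2}$, the type of condition Depersin and Lecué use for adaptation. Then (b) bounds the squared error by $C\,\mathrm{Tr}(\Sigma)/N$ for all $K\le\min(\mathrm{Tr}(\Sigma)/s,(N/A^4)^{1/3})$. In this range it improves their guarantee for $\hat\mu_K^{(0)}$ by a factor of order $K$.

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12, 1974.

Y. Chu and M. Raginsky. Talagrand meets Talagrand: upper and lower bounds on expected soft maxima of Gaussian processes with finite index sets. arXiv:2502.06709, 2025.

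L. Davies. The asymptotics of Rousseeuw's minimum volume ellipsoid estimator. *Ann. Statist.*, 20, 1992.

J. Depersin and G. Lecué. Fast and simple algorithms for robust mean estimation. Manuscript, n.d.

C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 5, 1966.

S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 48, 2020.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.*, 17, 2016.

J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 18, 1990.

T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33, 2005.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

M. Lerasle, Z. Szabó, T. Mathieu, and G. Lecué. MONK: outlier-robust mean embedding estimation by median-of-means. *ICML*, 2019.

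G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 47, 2019.

S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21, 2015.

S. Minsker and N. Strawn. The geometric median and applications to robust mean estimation. arXiv:2307.03111, 2023.

D. Mukherjee, M. Banerjee, and Y. Ritov. Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.*, 49, 2021.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

P. J. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.*, 79, 1984.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
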